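# When a Reservoir Sample Preserves Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhuri and Mishra showed that one random sample of a table is private if the table has no rare values. Suppose that the table keeps growing, and that after every arrival we must publish a sample distributed *exactly* as a uniform sample of the current table. The only remaining freedom is how the releases are correlated. We determine the best privacy that this freedom allows. Let the initial table have $n$ rows, let every value occur in it at least $m$ times, and let the sample size be $s\le m/2$. The least $\epsilon$ for which the entire infinite sequence of samples can be $\epsilon$-differentially private is
$$\Theta\left(\frac sm+\frac{\log n}{m}\Big(\sqrt\mu+\frac1{\log(2+1/\mu)}\Big)\right),\qquad \mu=\frac{sm}{n}.$$
A single sample already costs $\Theta(s/m)$. So if $m\le n^{0.99}$ or $s\ge\log^2n$, publishing forever costs only a constant factor more than publishing once. Sampling each row with a fixed probability behaves differently: it cannot be continued privately forever.

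## 1 Introduction

A random sample is a convenient thing to publish, because its users can apply ordinary statistical methods without learning how it was sanitized. Chaudhuri and Mishra [8] showed that it also protects individuals, provided that each value in the table is shared by enough of them.

Among their directions for future work is the private maintenance of a sample over a stream. They point out that reservoir sampling [21] fails at this task. We ask a sharper question. If no release may deviate at all from the distribution of a true sample, how much more privacy is lost by keeping the sample current than by releasing it once?

### 1.1 Motivating Examples

Consider a registry that posts $s$ of its records and updates the posting as people enroll. A researcher downloads the file once and wants her confidence intervals to be valid for that day's registry. An attacker downloads every version and knows when his neighbor enrolled.

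The researcher cares about the distribution of one release, while the attacker exploits the joint distribution of all of them. We fix the first and optimize the second.

### 1.2 The Model

Rows take values in a known set $\{1,\dots,k\}$. The sanitizer starts with a table of $n$ rows, and further rows arrive one at a time without end. It publishes a sample at the start and after each arrival.

We assume that each value occurs at least $m$ times in the initial table. The later rows are arbitrary, but fixed in advance. In particular, a value may never appear again, or may return after an arbitrarily long absence.

### 1.3 Privacy

We use differential privacy [11] under continual observation [7, 12]. The attacker sees every release and knows every row but one, which may be an initial row or a later one. Our main result allows no failure probability.

### 1.4 Discussion

Three natural approaches do not work.

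- Reservoir sampling has the right distribution at each time, but any value that enters the sample belongs to the person who just arrived.
- Drawing a fresh sample each time hides this, but lets the attacker average away the sampling error.
- Sampling from a noisy running histogram is private, but the result is not distributed as a sample of the table. Moreover, the noise grows with time and eventually swamps a value whose count stays at $m$.

The benchmark is a single release. An ordered sample containing $s_v$ copies of each value $v$ has probability proportional to $\prod_v n_v(n_v-1)\cdots(n_v-s_v+1)$, where $n_v$ is the count of $v$ in the table. Among tables with all $n_v\ge m$, changing a row multiplies this by at most $(m+1)/(m+1-s)$. This is $e^{\Theta(s/m)}$ for $s\le m/2$.

If $s>m$, a sample can prove that some count exceeds $m$, and no finite $\epsilon$ is possible. Our restriction $s\le m/2$ is therefore necessary up to a factor of two.

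### 1.5 Contributions

**Privacy.** Theorem 3 gives the optimal $\epsilon$, up to absolute constants, for all $k\ge2$, $m\ge2s$ and $n\ge km$. Some special cases follow.

| What is released | Optimal $\epsilon$ |
|---|---|
| One sample | $\Theta(s/m)$ |
| All samples, $m\le n^{0.99}$ or $s\ge\log^2n$ | $\Theta(s/m)$ |
| All samples, $n=\Theta(m)$ | $\Theta((s+\sqrt s\log m)/m)$ |
| All samples, $s=1$ | $\Theta(\log n/(m\log(n/m)))$ |

We also treat the design of [8], which keeps each row with probability $p$. For $(\epsilon,\delta)$-privacy over $N$ arrivals, with $p=\epsilon$ and small $\delta$, each value needs $\Omega(\log^2N/\epsilon)$ occurrences, and $O(\log^2N\log(1/\delta)/\epsilon)$ suffice (Theorem 6). A factor $\log(1/\delta)$ remains open in this second result.

**Utility.** Every procedure applied to one release behaves exactly as it would on a true sample of the current table, including the row that has just arrived. We make no claim about analyses that combine several releases. We have not optimized constants, which are large, or running time.

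## 2 Related Work

We group earlier work by whether the sanitizer publishes once or repeatedly.

### 2.1 A Single Release

Following [8], sampling has been combined with the suppression of infrequent values to obtain privacy on all tables [5, 17]. Cohen et al. [10] optimize the probabilities with which sampled keys can be reported. Private sampling from distributions (see [9] and its references) asks for outputs close in total variation to fresh draws. None of these results concerns a sample that is updated.

Our Lemma 4 uses a known identity for removing the bias caused by Laplace noise; see Calmon et al. [6]. What we add is that the debiased binomial probabilities stay nonnegative, so that one can sample from them.

### 2.2 Repeated Releases

Tree decompositions of time were introduced to privacy in [7, 12]. Reporting one random level of a tree comes from local privacy [13], and randomized corrections of bias are standard in simulation [20]. We use all three ideas.

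The closest algorithm that we know is the private shrinking dartboard of Asi et al. [1]. It hides the changes of a lazily updated draw by forcing extra changes, up to a budget. It has a finite horizon and preserves the target distributions only approximately. We know of no earlier private sanitizer for our problem with exact distributions.

The error of continual counting is now settled [2, 14]. Over $N$ steps, the optimal mean squared error under pure privacy is $\Theta(\log^3(\epsilon N)/\epsilon^2)$ [14]. These bounds allow bias and depend on $\log(\epsilon N)$, which is only $O(\log\log n)$ on some of our hard instances. Our lower bound instead uses unbiasedness, in the manner of the factorization bounds of [15, 18]. It tests a triangular matrix against the Hilbert kernel, a classical device [16].

## 3 Preliminaries

Let $T_t$ be the table of the first $t$ rows, and let $n_v(t)$ be the count of value $v$ in it. A stream is *$m$-frequent* if $n_v(n)\ge m$ for every $v$. For each $t\ge n$, a sanitizer outputs $S_t$, which depends only on $T_t$ and the sanitizer's coins.

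### 3.1 Privacy Definition

Laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$. When $\delta=0$ we omit it, and also say that the *loss* is at most $\epsilon$.

**Definition 1** *A sanitizer is $(\epsilon,\delta)$-private if the laws of $(S_t)_{t\ge n}$ are $(\epsilon,\delta)$-close for any two streams that differ in one row.*

**Definition 2** *A sanitizer is exact of size $s$ if, on every $m$-frequent stream and for every $t\ge n$, $S_t$ is distributed as the values of $s$ rows drawn uniformly without replacement from $T_t$. It is exact of frequency $p$ if $S_t$ is instead distributed as the multiset of values obtained by keeping each row independently with probability $p$.*

We use standard facts about privacy. Post-processing does not increase loss, the losses of independent components add, and we may condition on coins that do not depend on the data. Adding independent $\mathrm{Lap}(b)$ noise to the coordinates of two vectors at $\ell_1$ distance $a$ gives loss at most $a/b$ [11]. For infinite outputs it suffices to bound the loss of every finite prefix.

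Definition 1 covers all streams, so privacy does not rest on the absence of rare values. The next lemma lets us ignore streams that are not $m$-frequent.

**Lemma 1.** *Let $n\ge km$. Suppose that a sanitizer reads the initial table only through its counts, and satisfies Definition 1 for pairs of $m$-frequent streams. Then it extends to a sanitizer that is equally private on all streams.*

*Proof.* The *surplus* of a table is the multiset with $(n_v-m)_+$ copies of each $v$. Replace the initial table by $m$ copies of each value together with the $n-km$ largest elements of its surplus. This does not alter the counts of an $m$-frequent table.

Let two initial tables differ in one row, and let $A$ be the surplus of their common rows. Each of their surpluses is $A$, or $A$ with one element added. If $n>km$, both selections contain the $n-km-1$ largest elements of $A$. If $n=km$, both are empty. So the two replacements differ in at most one row, up to order. □

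### 3.2 Some Notation

For a nonnegative vector $c$, $|c|$ is the sum of its entries. For a real sequence $\zeta$, put $\|\zeta\|=|\zeta_0|+\sum_{i\ge1}|\zeta_i-\zeta_{i-1}|$. When a base $B$ is understood, $i[\ell]$ is $i$ rounded down to a multiple of $B^\ell$, and digit $\ell$ of $i$ is the coefficient of $B^\ell$.

Let $\theta(\eta)=1/(1+e^{-\eta})$, and let $f(\eta)$ be the binomial law
$$f_y(\eta)=\binom sy\theta(\eta)^y(1-\theta(\eta))^{s-y},\qquad 0\le y\le s.$$
Differentiating in $\eta$ gives
$$f_y'=(y-s\theta)f_y,\qquad |f_y''|=\big|(y-s\theta)^2-s\theta(1-\theta)\big|f_y\le s^2f_y.\tag{1}$$

## 4 $\epsilon$-privacy for Samples of Fixed Size

Our main result is the following.

**Theorem 3** *Let $k\ge2$, $s\ge1$, $m\ge2s$ and $n\ge km$. Put*
$$\mu=\frac{sm}{n},\qquad \varphi=\sqrt\mu+\frac1{\ln(2+1/\mu)},\qquad L=\lceil\log_2n\rceil,\qquad K=s+\varphi L.$$
*There is an exact sanitizer of size $s$ for unbounded streams that is $O(K/m)$-private. Every $\epsilon$-private exact sanitizer of size $s$ has $\epsilon=\Omega(K/m)$, even if only $n$ rows arrive. The implied constants are absolute.*

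Here $\mu$ is the expected number of sampled copies of a value that occurs $m$ times in the initial table. The quantity $\varphi$ is the scale of the exponential tail of that number. The factor $\log n$ multiplies only this scale, and the worst case $s$ is paid just once.

We first describe the construction informally. Put
$$g=m/4,\qquad \rho=1/(32Ls^2).$$
Time is cut into short windows, separated by *checkpoints*. The attacker already knows that each value has $m$ copies, so we may move those copies around freely. We lend weight $g$ of each value to the current window, which then has no rare values and can be sampled on its own (Lemma 3).

The older rows are sampled only at checkpoints. At early checkpoints, we add noise and absorb it exactly into the randomness of the sample (Lemma 4). At late checkpoints, the table is so large compared with $m$ that corrections made very seldom can remove all bias (Lemma 5).

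These components draw with replacement, and we describe them in the following terms.

**Definition 4** *A weight sequence is a coordinatewise nondecreasing sequence of vectors $c(0),c(1),\dots$ with all entries at least $g$. Two weight sequences are adjacent if they agree before some step $i_1\ge0$ and, from that step on, differ by moving one unit from a fixed coordinate $v$ to a fixed coordinate $v'$.*

*A sampler of size $s$ reads a weight sequence online. Its output at step $i$ is distributed as $s$ independent draws from $c(i)/|c(i)|$. Its loss is measured on adjacent inputs.*

*A coin sampler reads reals $\eta_0,\eta_1,\dots$ online, and its output at step $i$ has law $f(\eta_i)$. It has modulus $M$ if its loss on any two allowed inputs $\eta,\eta'$ is at most $M\|\eta-\eta'\|$.*

Coin samplers handle two values, and a tree extends them to many.

**Lemma 2.** *Take a binary tree whose leaves are the coordinates, and let $c_U(i)$ be the total weight under node $U$. Suppose that each internal node, with children $U$ and $U'$, has a coin sampler of modulus $M$ that allows the input $\ln(c_U(i)/c_{U'}(i))$. Then there is a sampler of size $s$ whose loss on adjacent $c,c'$ is at most*
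$$2M\sum_U\frac1{\min(c_U(0),c'_U(0))},$$
*where $U$ ranges over the nodes that contain exactly one of $v,v'$.*

*Proof.* Run the coin samplers independently. Turn each output $Y$ into a uniformly random string of $s$ bits with $Y$ ones. Its bits are independent, each with mean $c_U/(c_U+c_{U'})$. The $a$th draw descends from the root according to the $a$th bits. This gives the required law.

The sequence $\ln c_U(i)-\ln c'_U(i)$ vanishes unless $U$ contains exactly one of $v,v'$. In that case it is zero before $i_1$. From $i_1$ on, it has constant sign and nonincreasing magnitude, at most $1/\min(c_U(0),c'_U(0))$. Its norm is at most twice this bound. Now sum the losses over the internal nodes. □

The next lemma handles a window. It groups the outcomes into shells by their distance from the mean. Distant shells reveal more, but they are needed less often, so they can use shallower trees. The two effects cancel.

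**Lemma 3.** *Fix $\eta_0$ with $s\theta(\eta_0)\le\mu$, and fix $w\le2^L$. There is a coin sampler of modulus $O(K)$ for the inputs $\eta_0,\dots,\eta_{w-1}$ that start at this $\eta_0$ and satisfy $\sum_i|\eta_i-\eta_{i-1}|\le\rho$.*

*Proof.* **Shells.** Let $\pi=f(\eta_0)$, and let $X=Y-s\theta(\eta_0)$ for $Y\sim\pi$. For $\lambda>0$, the binomial moment generating function gives
$$\mathbb Ee^{\lambda|X|}\le2\exp\big(\mu(e^\lambda-1-\lambda)\big).$$
At $\lambda=1/\varphi$ the exponent is at most 1. This follows from $\lambda\le1/\sqrt\mu$ if $\mu\ge1$, and from $\lambda\le\ln(2+1/\mu)$ if $\mu<1$. For $j\ge0$ define
$$A_j=\{y:\ 6j\varphi\le|y-s\theta(\eta_0)|<6(j+1)\varphi\},\qquad\omega_j=4^{-j-1}.$$
For $j\ge1$, Markov's inequality gives $\pi(A_j)\le2e^{1-6j}\le32^{-j}\le\omega_j/2$. In particular $\pi(A_0)>0$.

Let $\nu$ be $\pi$ conditioned on $A_0$. Define signed measures of total mass one by
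$$G_j(\eta)=\nu+\frac{f(\eta)\mathbf 1_{A_j}-f(\eta)(A_j)\,\nu}{\omega_j},\qquad \nu_j=G_j(\eta_0).$$
We have $\nu_0=\nu$. For $j\ge1$, $\nu_j$ equals $\pi/\omega_j$ on $A_j$, is at least $\nu/2$ on $A_0$, and vanishes elsewhere. So each $\nu_j$ is a probability law, and pointwise
$$\big(\pi\mathbf 1_{A_j}+\pi(A_j)\nu\big)/\omega_j\le8\nu_j.$$

Let $|\eta-\eta_0|\le\rho$. Then $f(\eta)\le e^{s\rho}\pi\le2\pi$ by (1). Also, on $A_j$,
$$|y-s\theta(\eta)|\le a_j:=\min\{s,\ 6(j+1)\varphi+s\rho\}.$$
Using (1) again, we get the pointwise bounds
$$|G_j'(\eta)|\le16a_j\nu_j,\qquad |G_j''(\eta)|\le16s^2\nu_j.\tag{2}$$

**The sampler.** At the start, choose $j\ge0$ with probability $2^{-j-1}$. Put $B=2^{j+1}$ and $D=\lceil L/(j+1)\rceil$, so that $B^D\ge w$. Choose $\ell\in\{0,\dots,D-1\}$ and $d\in\{0,\dots,B-1\}$ uniformly and independently.

At step $i$, if digit $\ell$ of $i$ in base $B$ is not $d$, output a fresh draw from $\nu$. Otherwise output a draw from
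$$Q=\nu_j+D\big(G_j(\eta_{i[\ell]})-G_j(\eta_{i[\ell+1]})\big).$$
This draw is made once for each value of $i[\ell]$ and then reused. By (2), $|Q-\nu_j|\le16Ls\rho\,\nu_j\le\nu_j/2$. Hence $Q$ is a probability law with $Q\ge\nu_j/2$.

**Exactness.** The probability that a given pair $j,\ell$ is chosen and the digit matches is $\omega_j/D$. The sum over $\ell$ telescopes, since $i[0]=i$ and $i[D]=0$. So the output at step $i$ has law
$$\sum_j\omega_jG_j(\eta_i)+\Big(1-\sum_j\omega_j\Big)\nu=f(\eta_i).$$

**Loss.** Fix $j,\ell,d$ and two allowed inputs. Put $\zeta=\eta-\eta'$ and
$$\Gamma_i=G_j(\eta_i)-G_j(\eta_i')=\zeta_i\int_0^1G_j'(\eta_i'+x\zeta_i)\,dx.$$
By (2), $|\Gamma_i-\Gamma_{i-1}|\le\gamma_i\nu_j$, where
$$\gamma_i=16a_j|\zeta_i-\zeta_{i-1}|+16s^2\|\zeta\|\big(|\eta_i-\eta_{i-1}|+|\eta'_i-\eta'_{i-1}|\big).$$
Both inputs give $Q\ge\nu_j/2$. So one draw from $Q$ has loss at most $2D\sum_h\gamma_h$, where $h$ ranges over $(i[\ell+1],\,i[\ell]]$.

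Because the digit is fixed, different draws have disjoint ranges. The total loss is therefore at most
$$2D\sum_h\gamma_h\le2D(16a_j+32s^2\rho)\|\zeta\|\le(32Da_j+2)\|\zeta\|.$$
Finally, $Da_j\le La_j/(j+1)+a_j\le6\varphi L+1+s=O(K)$. □

We turn to the early checkpoints. Here the input may move arbitrarily, but there are few steps.

**Lemma 4.** *For every integer $r\ge\max(s,2)$, there is a coin sampler of modulus $136r$ for arbitrary inputs of length $r^8$.*

*Proof.* Put $\eta_{-1}=0$ and $b=1/(17r)$. For each $\ell=0,\dots,7$, split the increments $\eta_i-\eta_{i-1}$ into consecutive blocks of length $r^\ell$. Record each block sum plus independent $\mathrm{Lap}(b)$ noise. This record has loss at most $8\|\eta-\eta'\|/b=136r\|\eta-\eta'\|$.

Each prefix is a disjoint union of $a\le8r$ completed blocks, where $a$ depends only on its length. So at step $i$ the record provides $z=\eta_i+Z_1+\dots+Z_a$, with independent $\mathrm{Lap}(b)$ terms. Writing $\partial$ for differentiation, we output $y$ with probability
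$$\kappa_y(z)=\big((1-b^2\partial^2)^af_y\big)(z).$$

These numbers sum to one, because $\sum_yf_y=1$. To see that they are nonnegative, consider a monomial $J=\theta^\alpha(1-\theta)^\beta$. Then
$$(1\pm b\partial)J=J\cdot\big[(1\pm b\alpha)(1-\theta)+(1\mp b\beta)\theta\big].$$
If $\alpha+\beta\le1/b$, this is a nonnegative combination of monomials of degree $\alpha+\beta+1$. We start at degree $s$ and apply $2a$ such operators, and $s+2a\le17r=1/b$. Hence $\kappa_y\ge0$.

Let $F$ be a polynomial in $\theta$, so that $F$ and its derivatives are bounded. For $Z\sim\mathrm{Lap}(b)$, two integrations by parts give $\mathbb E(F-b^2F'')(\eta+Z)=F(\eta)$; see also [6, Theorem 10]. Applying this $a$ times yields $\mathbb E\kappa_y(z)=f_y(\eta_i)$. The output is a post-processing of the record, so the modulus is as claimed. □

The next lemma removes all dependence on the length of the stream.

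**Lemma 5.** *There is an absolute integer $i_*\ge2$ with the following property. Let $i_0\ge i_*$, and fix numbers $N_i\ge g\,i^{1/4}$ for $i\ge i_0$. For weight sequences with $|c(i)|=N_i$, there is a sampler of size one for all steps $i\ge i_0$ with total loss $O(1/g)$.*

*Proof.* We estimate the weights without bias, normalize the estimates without bias, and then correct the rare failures of nonnegativity.

**Estimates.** Let $D=80$. At step $i$, use as base the least power of two $B$ with $B^D>i$. Write $c_v(i)-g$ as the sum of $D$ nonnegative *pieces*:
$$c_v(i[\ell])-c_v(i[\ell+1])\quad(0\le\ell<D-1),\qquad c_v(i[D-1])-g\quad(\ell=D-1).$$
A piece is identified by $(v,B,\ell,i[\ell])$, and is processed once, when first needed.

At the start, each pair $(v,\ell)$ independently chooses a base $B\in\{2,4,8,\dots\}$ and a digit $d\in\{0,\dots,B-1\}$. Each choice has probability $B^{-2}$, and these probabilities sum to one. A piece is *active* if its base and digit $\ell$ of $i[\ell]$ are the ones chosen by $(v,\ell)$.

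For a piece of size $z$, put $a=B^3g$ and record $\tilde z=z+Z$, where $Z\sim\mathrm{Lap}(B^2g)$. Let
$$\psi(z)=g/D+\mathbb E\min(z+Z,a).$$
This function is 1-Lipschitz and at most $2a$. For $z\ge0$ it is at least $g/D-\frac12B^2ge^{-B}$, which exceeds $g/(2D)$ if $i_*$ is large.

If the piece is active, also record an independent bit $\chi$ with mean $\psi(z)/(4a)$. Otherwise set $\chi=0$. The estimate
$$X=(\tilde z-a)_++4aB^2\chi$$
satisfies
$$X\ge0,\qquad\mathbb EX=z+g/D,\qquad|X-z|\le|Z|+5B^5g.\tag{3}$$
Let $W_v$ be the sum of the $D$ estimates for $v$ at step $i$. Then $W\ge0$ and $\mathbb EW=c(i)$.

Now take adjacent inputs. Only two coordinates are affected, and each piece changes by at most 1. For $\ell<D-1$, a piece changes only if $i[\ell+1]<i_1\le i[\ell]$, which determines $i[\ell+1]$. At the top level there are only $B$ pieces for each coordinate and base.

So for each affected coordinate and each level, at most $B$ pieces of base $B$ change, and at most one changed piece is active. The noisy sizes therefore have loss at most $2D\sum_BB/(B^2g)=2D/g$. At most $2D$ bits change their law, and each has loss at most $2D/g$ by the bounds on $\psi$.

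We keep two independent copies of this construction, giving estimates $W$ and $V$. The whole record has loss $\epsilon_1=O(1/g)$.

**Normalization.** Fix $i$. Put $P=c(i)/N_i$, $\Delta=(|W|-|V|)/N_i$ and
$$\hat P=\frac{1+\Delta}2\,\frac W{|W|}+\frac{1-\Delta}2\,\frac V{|V|},$$
where a zero vector normalizes to the uniform law. By symmetry, independence and $\mathbb E|V|=N_i$,
$$\mathbb E\hat P=\mathbb E\Big[(1+\Delta)\frac W{|W|}\Big]=\frac{\mathbb EW}{N_i}=P.$$
Let $\bar P$ be the same expression with $\Delta$ clipped to $[-1,1]$. It is a probability law. The difference $\Xi=\hat P-\bar P$ is a function of the record, its entries sum to zero, and $|\Xi_v|\le\Delta^{40}$.

Put $u=N_i/g$. Then $k\le u$, $P_v\ge1/u$ and $(B/2)^{80}\le i\le u^4$. The last inequality gives $B^5\le32u^{1/4}$.

The total $|W|$ is a sum of $kD$ independent estimates. By (3), each has centered $L^{40}$ norm $O(B^5g)$. By the Marcinkiewicz–Zygmund inequality, their sum has centered $L^{40}$ norm $O(\sqrt k\,B^5g)=O(u^{3/4}g)$. Hence $\mathbb E\Delta^{40}=O(u^{-10})$.

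Let $\gamma=i^{-2}$, so that $\gamma P_v\ge u^{-9}$. Since $u\ge i_*^{1/4}$, a large enough $i_*$ ensures
$$\mathbb E|\Xi_v|\le\gamma P_v/2.\tag{4}$$

**Correction.** At the start, independently choose at most one special step, taking step $i\ge i_0$ with probability $i^{-2}$. At an ordinary step, output a draw from $\bar P$. At the special step, output a draw from
$$R=P+\frac{1-\gamma}{\gamma}\,\mathbb E\Xi.$$
By (4), $R$ is a probability law with $R\ge P/2$. The output at step $i$ has law $(1-\gamma)(P-\mathbb E\Xi)+\gamma R=P$.

Ordinary steps only post-process the record, so it remains to bound the loss of one draw from $R$. Let primes refer to an adjacent input. We have $|P'_v-P_v|\le1/N_i\le P_v/g$. The two records are $\epsilon_1$-close, so $|\mathbb E'\Xi_v-\mathbb E\Xi_v|\le(e^{\epsilon_1}-1)\mathbb E|\Xi_v|$. By (4),
$$R'_v\le R_v+P_v/g+(e^{\epsilon_1}-1)P_v/2\le(e^{\epsilon_1}+2/g)R_v.$$
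The same holds with the inputs exchanged. The total loss is at most $2\epsilon_1+2/g=O(1/g)$. □

We now combine the lemmas.

*Proof of the upper bound in Theorem 3.* Our sanitizer reads the initial table only through its counts, so by Lemma 1 we may assume that streams are $m$-frequent. Let $w=\lceil g\rho\rceil$, and write $t=n+iw+j$ with $0\le j<w$. Define the old and new weights
$$c_v(i)=n_v(n+iw)-s-g,\qquad d_v(j)=g+n_v(t)-n_v(n+iw).$$
Both are at least $g$, and they sum to $n_v(t)-s$. The total
$$N_i=|c(i)|=n+iw-k(s+g)\ge n/4+iw$$
does not depend on the data. The components below use independent coins.

**Old weights.** Let $r=\max(\lceil K\rceil,i_*,8)=O(K)$. For $i<r^8$, apply Lemmas 2 and 4 with a tree that splits each set of values as evenly as possible. Node sizes grow by a factor of at least $3/2$ toward the root. So the sum in Lemma 2 is at most $6/g$, and the loss is $O(K/g)$.

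For $i\ge r^8$, run $s$ independent copies of Lemma 5, with loss $O(s/g)$. To check its hypothesis, put $u_0=n/m\ge2$. Then $\varphi\ge1/\ln(2+u_0)\ge1/u_0$. Hence $L\le Ku_0$ and $w/g\ge\rho\ge1/(32K^3u_0)$. Since $8K^3\le r^4\le\sqrt i$,
$$\frac{N_i}g\ge u_0+\frac i{32K^3u_0}\ge\sqrt{\frac i{8K^3}}\ge i^{1/4}.$$

**New weights.** In window $i$, append to $d$ a symbol $\bot$ of constant weight $N_i$. Apply Lemmas 2 and 3 with the tree whose $v$th internal node has children $\{v\}$ and $\{v+1,\dots,k,\bot\}$.

At every node, $\eta_0$ is independent of the data and $s\theta(\eta_0)\le sg/N_i\le\mu$. Each arrival moves $\eta$ by at most $1/g$, so the total movement is at most $(w-1)/g\le\rho$. Also $w\le n\le2^L$. Thus Lemma 3 applies.

The sum in Lemma 2 involves two leaves and at most $k$ other nodes, each of weight at least $N_i\ge kg$. It is therefore at most $3/g$. A changed row affects at most one window, so all windows together have loss $O(K/g)$.

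**The release.** At time $t$, take the $s$ draws from the window. Replace each $\bot$ by the draw in the same position of the old sample at checkpoint $i$. The results $Y_1,\dots,Y_s$ are independent, with
$$\Pr[Y_a=v]=\frac{n_v(t)-s}{t-ks}.$$

Start with a fresh reserve of $s$ copies of each value, and do the following for $a=1,\dots,s$. With probability $(t-ks)/(t-a+1)$ output $Y_a$, and otherwise output a uniform element of the reserve. In both cases, delete one copy of the output value from the reserve.

Given the earlier outputs, of which $h$ equal $v$, the next output is $v$ with probability
$$\frac{(n_v(t)-s)+(s-h)}{t-a+1}=\frac{n_v(t)-h}{t-a+1}.$$
This is sampling without replacement. The last stage only post-processes the draws, so the total loss is $O(K/g)=O(K/m)$. □

It remains to show that no sanitizer does better. We use M. Riesz's inequality for the discrete Hilbert transform, with the sharp constant $\pi\cot(\pi/2q)\le2q$ from [3]. For $q\ge2$ and $1/q+1/q'=1$,
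$$\Big|\sum_{\tau\ne t}\frac{a_\tau b_t}{t-\tau}\Big|\le2q\,\|a\|_{\ell_q}\|b\|_{\ell_{q'}}.\tag{5}$$
Let $H_N$ denote the $N$th harmonic number.

**Lemma 6.** *Let each of the laws $P_1,\dots,P_N$ be $(\epsilon,\delta)$-close to $P_0$. Let $F_1,\dots,F_N$ be bounded functions with $8\delta\sup|F_t|\le1$, $\mathbb E_0F_t=0$, and $\mathbb E_\tau F_t=\mathbf 1[\tau\le t]$ for $\tau\ge1$. Then for every $q\ge2$,*
$$e^\epsilon-1\ge\frac{H_N-1}{4q\max_t\|F_t\|_{L^{q'}(P_0)}}.$$

*Proof.* Take densities $p_\tau$ with respect to a common measure, and clip $p_\tau$ to $[e^{-\epsilon}p_0,e^\epsilon p_0]$. The result is $(1+h_\tau)p_0$ with $|h_\tau|\le e^\epsilon-1$, and it is within $2\delta$ of $p_\tau$ in $L^1$. So $\mathbb E_0[h_\tau F_t]$ is within $1/4$ of $\mathbf 1[\tau\le t]$. Pairing $(\tau,t)$ with $(t,\tau)$ gives
$$\mathbb E_0\sum_{\tau\ne t}\frac{h_\tau F_t}{t-\tau}\ge\frac12\sum_{d=1}^{N-1}\frac{N-d}d=\frac{N(H_N-1)}2.$$
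By (5) and Jensen's inequality, the left side is at most $2q(e^\epsilon-1)N\max_t\|F_t\|_{L^{q'}(P_0)}$. □

**Observation 5** *Every $\epsilon$-private exact sanitizer of size $s$ that handles $n$ arrivals has $\epsilon=\Omega(K/m)$.*

*Proof.* Take an $m$-frequent initial table in which value 1 occurs exactly $m$ times, and let all later rows have value 2. Let $P_0$ be the law of the releases. Let $P_\tau$ be their law when row $n+\tau$ is changed to 1, for $1\le\tau\le n$.

The event that $S_{n+1}$ consists only of ones is $(m+1)/(m+1-s)$ times more likely under $P_1$ than under $P_0$. Hence $\epsilon\ge s/(m+1)$.

Next let $Y_t$ count the ones in $S_{n+t}$, and put $F_t=(n+t)Y_t/s-m$. Exactness gives the expectations required by Lemma 6. Under $P_0$ we have $\|F_t\|_1\le2m$, and the hypergeometric variance gives $\|F_t\|_2^2\le(n+t)m/s\le2m^2/\mu$. By Hölder's inequality,
$$\|F_t\|_{q'}\le\|F_t\|_1^{1-2/q}\|F_t\|_2^{2/q}\le2m\mu^{-1/q}.$$
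Lemma 6 now yields
$$e^\epsilon-1\ge\frac{(H_n-1)\,\mu^{1/q}}{8qm}.$$
Take $q=2$. If $\mu<1$, also take $q=2\ln(2+1/\mu)$, for which $\mu^{1/q}\ge e^{-1/2}$. Together these give $e^\epsilon-1=\Omega(\varphi L/m)$.

Finally, $\mu\le m$ and $\ln n\le2\ln m+\ln(2+1/\mu)$. So $\varphi L=O(\sqrt m\ln m)=O(m)$, and the bound on $e^\epsilon-1$ implies $\epsilon=\Omega(\varphi L/m)$. □

This completes the proof of Theorem 3.

## 5 $(\epsilon,\delta)$-privacy for Samples of Fixed Frequency

We now keep each row with probability $p$, as in [8]. The sample may be much larger than $m$ and may contain every copy of a value, so we need $\delta>0$.

**Theorem 6** *Let $k\ge2$, $n\ge km$, $0<p\le1/2$, $0<\epsilon\le1$ and $0<\delta<1$, and suppose that $N\ge2$ rows arrive. Put $\Lambda=\lceil\log_2(N+1)\rceil$ and $\lambda=\ln(4/\delta)$. For an absolute constant $C$, an $(\epsilon,\delta)$-private exact sanitizer of frequency $p$ exists whenever*
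$$m\ge C\lambda\Big(\frac\Lambda\epsilon+\frac{p\Lambda^2}{\epsilon^2}\Big).$$
*Conversely, if one exists and $\delta\le p/(8(m+1))$, then*
$$m\ge\frac{p(H_N-1)^2}{256\,\epsilon^2}.$$

For such $\delta$, no initial table supports an unbounded stream. The contrast with Theorem 3 comes from values that stop arriving. Such a value fades from a sample of fixed size, but stays equally visible forever in a sample of fixed frequency.

The sanitizer stores samples of dyadic blocks, as in the logarithmic method of Bentley and Saxe [4]. Each level borrows its own copies of every value from the initial table.

*Proof.* **Construction.** By Lemma 1 we may assume that streams are $m$-frequent. Let $h=\lfloor m/(\Lambda+1)\rfloor$. A *pad* consists of $h$ copies of each value. Remove $\Lambda$ pads from the initial table, and sample the remainder once with frequency $p$. Whenever an aligned block of $2^\ell$ arrivals is complete, for $0\le\ell<\Lambda$, sample that block together with one pad, and store the result.

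The binary expansion of $t$ partitions the first $t$ arrivals into at most one block per level. At time $n+t$, release the multiset union of:

- the sample of the initial remainder;
- the stored samples of these blocks;
- a fresh sample of a bare pad for each unused level.

These samples are independent, and the tables behind them add up to $T_{n+t}$. So the release is exact.

**Privacy.** Changing a row alters the laws of at most $2\Lambda$ independent stored counts. Each changes between $\mathrm{Bin}(a-1,p)$ and $\mathrm{Bin}(a,p)$ for some $a>h$. At an outcome $y<a$, the ratio of the second probability to the first is
$$\frac{a(1-p)}{a-y}=\frac1{1-\xi},\qquad\xi=\frac{y-pa}{(1-p)a}.$$
Under either law, $|\mathbb E\xi|\le2p/h$. Also, $\xi-\mathbb E\xi$ is a sum of independent centered terms bounded by $2/h$, with total variance at most $2p/h$. The log likelihood ratio of all stored counts is $-\sum_i\sigma_i\ln(1-\xi_i)$, for fixed signs $\sigma_i$.

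We use Bernstein's inequality in Euclidean space [19]. If independent centered vectors have norm at most $b$, and their expected squared norms sum to at most $V$, then their sum has norm $O(\sqrt{V\lambda}+b\lambda)$ with probability at least $1-2e^{-\lambda}$.

Apply this to the scalar $\sum_i\sigma_i\xi_i$ and to the vector $(\xi_i)_i$. With probability at least $1-\delta$, both have norm
$$O\Big(\sqrt{\frac{\Lambda p\lambda}h}+\frac\lambda h+\frac{\Lambda p}h\Big),$$
which is at most $\epsilon/2$ if $C$ is large. On this event every $|\xi_i|\le1/2$, so $|\ln(1-\xi_i)+\xi_i|\le\xi_i^2$. The log likelihood ratio is then at most $\epsilon/2+\epsilon^2/4\le\epsilon$ in absolute value. This holds under either stream, which proves $(\epsilon,\delta)$-privacy.

**Converse.** Use the streams of Observation 5, now with $N$ arrivals, and put $F_t=\min(Y_t,m+1)/p-m$. By exactness, $Y_t\le m+1$ almost surely on all these streams, so $F_t$ has the expectations required by Lemma 6. Moreover $|F_t|\le(m+1)/p$ and $\|F_t\|_{L^2(P_0)}\le\sqrt{m/p}$. Lemma 6 with $q=2$ gives
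$$2\epsilon\ge e^\epsilon-1\ge\frac{H_N-1}{8\sqrt{m/p}},$$
and the claim follows. □

## 6 Future Work

Theorem 3 leaves the constant open. When $s$ is much larger than $\varphi\log n$, can the whole sequence be $1+o(1)$ times as costly as a single sample? We would also like to close the factor $\log(1/\delta)$ in Theorem 6, and to find the optimal $(\epsilon,\delta)$ guarantee for reservoirs with $s>m$.

Our sanitizers keep counts for every value, whereas ordinary reservoir sampling stores only $s$ rows. We do not know how much memory an exact private sample requires. Finally, our proofs rely on counts that never decrease, and tables from which people can withdraw may have a different answer.
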